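\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\core}{\mathit{core}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Core Maintenance in Dense Dynamic Graphs:\\ A Subquadratic Approach based on Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core numbers of an $n$-vertex graph can be recomputed in $O(n^2)$ time after any change. We ask whether exact core maintenance can beat this bound when insertions and deletions are mixed arbitrarily, and show that the answer depends on how far ahead the algorithm sees. If the next $n^{0.73}$ updates are known, a Las Vegas algorithm reports all core numbers after each inserted or deleted matching in $O(n^{1.73})$ expected amortized time. For single-edge updates the time is $O(n^{1.65})$ with lookahead $n^{1.65}$. Any polynomial lookahead gives truly subquadratic time. These bounds come from a new way to peel a graph, which uses $\tO(n/D)$ matrix--vector products and $\tO(nD)$ other operations, so that many graphs can share one fast matrix multiplication. We also prove conditionally that polynomial lookahead is necessary. With lookahead $n^{o(1)}$, a matching requires $n^{2-o(1)}$ amortized time under the OMv conjecture, and so does a single edge under the tensor version of that conjecture.
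\end{abstract}

\section{Introduction}
The core number of a vertex is the largest $k$ for which the vertex lies in a subgraph of minimum degree at least $k$. It is a standard measure of cohesion in network analysis. In a static graph with $n$ vertices and $m$ edges, all core numbers are found in $O(n+m)$ time by \emph{peeling}, that is, by repeatedly removing a vertex of small degree \cite{MB,BZ}. Core maintenance asks for these numbers after every update of a changing graph.

Many exact maintenance algorithms are fast in practice \cite{Sariyuce,LYM,ZYZQ}. When insertions and deletions are mixed, however, their guarantees on general graphs are no better than recomputation. On sparse graphs this is unavoidable under the Strong Exponential Time Hypothesis (SETH) \cite{CF,MP}. On dense graphs there is a gap: recomputation costs $\Theta(n^2)$, while the published lower bounds are at most linear in $n$.

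Wang et al.\ \cite{Wang} observed that updates often come in groups and that work is wasted if they are treated separately. Their algorithm splits a group of edges into matchings and computes the core numbers after each matching. It is much faster than edge-by-edge processing in experiments, but its analysis can still charge order $m$ time to every matching. All the matchings are known before the first one is processed, which suggests a question. \emph{Does knowing a group of updates in advance provably reduce the cost of obtaining the core numbers after each of them?} We show that on dense graphs it reduces the cost by a polynomial factor, and that under standard conjectures no such saving is possible otherwise.

The difficulty is that peeling is sequential. Computing core numbers is P-complete \cite{AM}, and nearly identical graphs can have very different peeling orders. There is thus no evident common computation to perform for all the graphs at once. We therefore let each graph follow its own order and share only the counting of neighbors. First, we use random sampling to reduce peeling to $\tO(n)$ exact neighbor counts, in vertex sets that undergo $\tO(n)$ changes in total. Second, we buffer the changes to each set, and apply a full buffer with one matrix--vector product. The products needed by consecutive graphs involve almost the same matrix, so they combine into one matrix multiplication.

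We obtain the following results.
\begin{itemize}
\item For every $1\le D\le n$, a core decomposition can be computed with $\tO(n/D)$ products with the adjacency matrix and $\tO(nD)$ expected further operations (Theorem~\ref{thm:peel}).
\item With lookahead, exact core numbers can be maintained under arbitrary insertions and deletions in the expected amortized times of Table~\ref{tab:results} (Corollary~\ref{cor:main}). To our knowledge these are the first polynomial improvements over recomputation for mixed updates on general dense graphs. The same method decomposes any $n$ induced subgraphs of a graph in $O(n^{2.69})$ expected time (Corollary~\ref{cor:induced}).
\item With lookahead $n^\alpha$, the amortized time is at least $n^{2-\alpha-o(1)}$, even for the core number of one fixed vertex (Theorem~\ref{thm:lower}). This holds for matchings under the OMv conjecture \cite{HKNS}, and for single edges under the tensor OuMv hypotheses \cite{JX}. In particular, these assumptions make recomputation essentially optimal for online algorithms on dense graphs.
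\end{itemize}

\begin{table}[t]
\caption{Expected amortized time per update. Recomputation takes $\Theta(n^2)$ on dense graphs.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Update & Lookahead & Time\\
\hline
matching & $n^\alpha$, $0<\alpha\le 0.31$ & $n^{2-\alpha/2+o(1)}$\\
matching & $n^{0.73}$ & $O(n^{1.73})$\\
single edge & $n$ & $O(n^{1.69})$\\
single edge & $n^{1.65}$ & $O(n^{1.65})$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:def} fixes the model. Section~\ref{sec:basis} develops the tools. Section~\ref{sec:peel} treats one graph, and Section~\ref{sec:maint} treats a sequence of graphs. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Exact algorithms for single-edge updates search the region that an update may affect \cite{Sariyuce,LYM} or repair a peeling order \cite{ZYZQ}. Wang et al.\ \cite{Wang} extended the first approach to matchings, using the fact that a matching changes each core number by at most one. Polylogarithmic amortized update time is known for $(2+\varepsilon)$-approximate core numbers \cite{LSYDS}.

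Couto and Fernandes \cite{CF} proved that exact maintenance needs $m^{1/2-o(1)}$ time per operation under the OMv conjecture and $m^{1-o(1)}$ under SETH, the latter on sparse graphs. Majewski and Pilipczuk \cite{MP} proved an $n^{1-o(1)}$ bound under SETH for $(2-\varepsilon)$-approximating the largest core number. Like these works, we simulate logical rules by peeling, an idea of Anderson and Mayr \cite{AM}. Our gadget spends one vertex on a rule of any length, which is what makes the bound quadratic in $n$. The tensor hypotheses are due to Jin and Xu \cite{JX}.

Lookahead and fast matrix multiplication have been combined for dynamic transitive closure and matrix inverse \cite{SM,BNS}. Those algorithms rely on algebraic formulas for the effect of an update, and we know of no such formula for core numbers. Several of our ingredients have precedents. Assadi et al.\ \cite{AGLMM} group vertices by the order of magnitude of their excess degree in a two-party protocol for degeneracy. Liu et al.\ \cite{LDGS} sample degree decrements in parallel peeling. Finding neighbors by binary search on counts is standard in the cut-query model \cite{RSW}, and balancing matrix products against direct scans of short blocks goes back at least to Matou\v{s}ek \cite{Mat}.

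\section{Problem Definitions}\label{sec:def}
Graphs are simple and undirected, on the vertex set $V=[n]=\{1,\dots,n\}$ with $n\ge2$. We write $N(v)$ for the neighborhood of $v$, $G[S]$ for the subgraph induced by $S$, and $\one_S$ for the indicator vector of $S$. Let $d_S(v)=|N(v)\cap S|$. If $A$ is the adjacency matrix, then $d_S(v)=(A\one_S)_v$. We work on a RAM with $O(\log n)$-bit words, and $\tO$ hides powers of $\log n$.

\begin{definition}[\textbf{Core Number}]
The \emph{$k$-core} of $G$ is the largest set $S$ with $d_S(v)\ge k$ for all $v\in S$. The \emph{core number} $\core_G(v)$ is the largest $k$ whose $k$-core contains $v$.
\end{definition}

Requiring cores to be connected, as in \cite{Wang}, gives the same core numbers.

\begin{definition}[\textbf{Update}]
An \emph{update} is a set $F$ of vertex pairs, and its \emph{size} is $|F|$. It turns $G$ into the graph $G\oplus F$, in which the absent pairs of $F$ are inserted and the present ones are deleted. In a \emph{matching update} the pairs are disjoint.
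\end{definition}

A matching update has size at most $n$. So does the insertion or deletion of all edges at one vertex.

\begin{definition}[\textbf{Core Maintenance with Lookahead}]
We are given a graph $G_0$ and a sequence of updates $E_1,\dots,E_T$, with $G_t=G_{t-1}\oplus E_t$. An algorithm with \emph{lookahead} $Q\ge1$ must report the core numbers of $G_t$, for every $t$, before it sees $E_{t+Q}$. It is \emph{online} if $Q=1$.
\end{definition}

Equivalently, the answers may be delayed by $Q-1$ updates. Our amortized upper bounds are total time divided by $T$, and they assume $T\ge Q$. Parameters such as $n^q$ are rounded up.

Let $\MM(n,Q)\ge n^2+nQ$ bound the time to multiply an $n\times n$ matrix by an $n\times Q$ matrix over the integers, when both have entries in $\{-1,0,1\}$. We may take $\MM(n,n^q)=n^{\omega(q)+o(1)}$, where $\omega(q)$ is the rectangular matrix multiplication exponent. The function $\omega$ is convex \cite{LR}, and the following bounds hold \cite{LU}:
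\begin{equation}\label{eq:omega}
\begin{aligned}
\omega(q)&=2\ \ (q\le0.31), & \omega(0.7)&\le2.155,\\
\omega(0.75)&\le2.188, & \omega(1)&\le2.373,\\
\omega(1.5)&\le2.797, & \omega(2)&\le3.252.
\end{aligned}
\end{equation}

\section{Theoretical Basis}\label{sec:basis}
In this section and the next we fix one graph $G$ with adjacency matrix $A$, and an integer $1\le D\le n$. We access $A$ in two ways. A \emph{read} returns one entry and counts as one operation. A \emph{product} returns $Az$ for a vector $z\in\{-1,0,1\}^n$. Products are counted separately, and the $O(n)$ time to write $z$ and store the result is regarded as part of the product.

\subsection{Certifying Core Numbers}
The following standard characterization lets us check the output of a randomized peeling.

\begin{lemma}\label{lem:cert}
Order a set $S\subseteq V$, and let $\kappa:S\to\{0,1,\dots\}$ be nondecreasing along the order. Suppose that every $v\in S$ has
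\begin{itemize}
\item[(i)] at most $\kappa(v)$ neighbors later in the order, and
\item[(ii)] at least $\kappa(v)$ neighbors $u\in S$ with $\kappa(u)\ge\kappa(v)$.
\end{itemize}
Then $\kappa(v)=\core_{G[S]}(v)$ for all $v\in S$.
\end{lemma}

\begin{IEEEproof}
By (ii), each vertex of $\{u:\kappa(u)\ge k\}$ has at least $k$ neighbors in this set. Hence $\core_{G[S]}(v)\ge\kappa(v)$. Conversely, let $k=\core_{G[S]}(v)$ and let $u$ be the first vertex of the $k$-core of $G[S]$. It has at least $k$ later neighbors, so $\kappa(u)\ge k$ by (i). Since $v$ does not precede $u$, we get $\kappa(v)\ge k$.
\end{IEEEproof}

\subsection{Neighbors in a Slowly Changing Set}
Consider a set $X\subseteq V$ that starts empty. A \emph{change} inserts or deletes one vertex.

\begin{definition}[\textbf{Counter}]
A \emph{counter} for $X$ stores the vector $y=A\one_{X_0}$, where $X_0$ is an earlier value of $X$, and a buffer of the changes made since then. Initially $X_0=\emptyset$, and the zero vector $y$ is left implicit. When the buffer reaches $D$ entries, the counter adds $A(\one_X-\one_{X_0})$ to $y$ and empties the buffer, so that $X_0$ becomes $X$.
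\end{definition}

\begin{lemma}\label{lem:counter}
A counter returns $d_X(v)$ for any $v$ in $O(D)$ operations. A sequence of $c$ changes costs $O(c)$ operations and at most $c/D$ products. A vertex that is changed $i$ times lies in the support of at most $i$ of the product vectors.
\end{lemma}

\begin{IEEEproof}
To obtain $d_X(v)$, start with $y_v$. Add $A_{vu}$ for each buffered insertion of a vertex $u$, and subtract $A_{vu}$ for each buffered deletion. Each product consumes $D$ buffer entries, and its vector is supported on the vertices of those entries.
\end{IEEEproof}

\begin{definition}[\textbf{Reporter}]
Fix a binary tree of height $O(\log n)$ whose leaves are the vertices, and identify each node with the set $I$ of leaves below it. A \emph{reporter} for $X$ consists of a doubly linked list of $X$ and a counter for $X\cap I$ at every node $I$.
\end{definition}

\begin{lemma}\label{lem:reporter}
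A change to $X$ changes $O(\log n)$ counters of its reporter. For any vertex $x$, the reporter lists $N(x)\cap X$ in $O((1+d_X(x))D\log n)$ operations.
\end{lemma}

\begin{IEEEproof}
A change affects only the nodes on one root-to-leaf path. To list $N(x)\cap X$, start at the root. At a node $I$, compute $d_{X\cap I}(x)$ and visit the children only if this count is positive. Each node with a positive count lies on the path to a reported leaf. Hence $O((1+d_X(x))\log n)$ counts are made.
\end{IEEEproof}

Every counter has its own buffer. The number of products therefore depends only on the total number of changes, although a reporter has $\Theta(n)$ counters.

\section{Core Decomposition with Few Products}\label{sec:peel}
Peeling keeps the set $U$ of remaining vertices and a level $k$. The \emph{slack} of $v\in U$ is $d_U(v)-k$. A step either removes a vertex of slack at most zero and gives it the value $k$, or raises $k$ by one if there is no such vertex. We say that a step \emph{hits} $v$ if it removes a neighbor of $v$ or raises $k$. A hit lowers the slack of $v$ by exactly one, and nothing else changes it.

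Ordinary peeling processes every hit, and there may be $\Theta(n^2)$ of them. However, a vertex of slack $\sigma$ needs to notice only one of its next $\sigma$ hits, provided that it then recomputes its slack exactly.

\smallskip
\textbf{Algorithm.} Algorithm~\ref{alg:peel} decomposes $G[S]$ for a given set $S$. Let $J=\lfloor\log_2n\rfloor$ and
\[
p_j=\min\{1,\ 4\ln n/2^j\}\qquad(0\le j\le J).
\]
The set $U$ is partitioned into $Z,L_0,\dots,L_J$. A vertex is in $L_j$ if its most recently computed slack lies in $[2^j,2^{j+1})$, and in $Z$ if that slack is at most zero. We keep a counter for $U$ and a reporter for each $L_j$.

The procedure \textsc{Classify}$(v)$ computes the current slack of $v$ from the counter for $U$ and moves $v$ to the corresponding part. It makes no change if $v$ is already there.

After each step we toss a fresh coin for each $j$, with heads probability $p_j$. On heads, all vertices of $L_j$ that were hit by this step are classified again. A step that raises $k$ is denoted by $\bot$, with $N(\bot)=V$.

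\begin{algorithm}[t]
\caption{LazyPeel$(A,S,D)$}\label{alg:peel}
$U\gets S$, $k\gets0$, and $Z,L_0,\dots,L_J\gets\emptyset$\;
\lForEach{$v\in S$}{\textsc{Classify}$(v)$}
\While{$U\ne\emptyset$}{
  \eIf{$Z\ne\emptyset$}{
    remove some $x\in Z$ from $Z$ and from $U$\;
    $\kappa(x)\gets k$\;
  }{
    $k\gets k+1$, $x\gets\bot$\;
    \lIf{$k=n$}{\Return \emph{fail}}
  }
  $Y\gets\emptyset$\;
  \For{$j=0,\dots,J$}{
    with probability $p_j$, add $N(x)\cap L_j$ to $Y$\;
  }
  \lForEach{$v\in Y$}{\textsc{Classify}$(v)$}
}
\lIf{$\kappa$ satisfies Lemma~\ref{lem:cert}(ii)}{\Return $\kappa$}
\Return \emph{fail}\;
\end{algorithm}

The final test uses one new counter, for a set $X$. For each value $i$ in decreasing order, we insert all vertices with $\kappa(v)=i$ into $X$ and then check that $d_X(v)\ge i$ for each of them.

\smallskip
\textbf{Performance Analysis.} Each iteration of the main loop removes a vertex or raises $k$, so there are at most $2n$ iterations. We show that the algorithm rarely overlooks a removable vertex, and that it classifies each vertex only a few times.

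\begin{lemma}\label{lem:safe}
With probability at least $1-3/n^2$, every vertex of $U\setminus Z$ has positive slack at the start of every iteration.
\end{lemma}

\begin{IEEEproof}
Call an execution of \textsc{Classify}$(v)$ \emph{unlucky} if it leaves $v$ in some $L_j$, the vertex $v$ is hit at least $2^j$ more times, and coin $j$ shows tails after each of the first $2^j$ of these hits. The coins of an iteration are tossed after its step has been chosen. Hence, given the history up to the call, it is unlucky with probability at most
\[
(1-p_j)^{2^j}\le n^{-4}.
\]
Each vertex is classified at most $2n+1$ times. By a union bound, some call is unlucky with probability at most $3/n^2$.

Suppose that $v\in L_j$ has slack at most zero at the start of an iteration. At its last classification its slack was at least $2^j$, so it has been hit at least $2^j$ times since. Coin $j$ showed tails after each of these hits, as otherwise $v$ would have been classified again. That last classification was therefore unlucky.
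\end{IEEEproof}

\begin{lemma}\label{lem:few}
Each vertex enters each part at most once, and it is classified $O(\log^2n)$ times in expectation.
\end{lemma}

\begin{IEEEproof}
Slack never increases. So a vertex moves only from $L_j$ to a part $L_{j'}$ with $j'<j$, or to $Z$, where it stays until it is removed. This proves the first claim, and shows that at most $J+2$ calls place or move a given vertex $v$.

Any other call finds $v$ in some $L_j$ and leaves it there. It occurs in an iteration that hits $v$, leaves its slack in $[2^j,2^{j+1})$, and has heads on coin $j$. At most $2^j$ iterations satisfy the first two conditions, because each hit lowers the slack. These two conditions are determined before the coins of the iteration are tossed. The expected number of such calls is therefore at most $2^jp_j\le4\ln n$. Summing over $j$ proves the second claim.
\end{IEEEproof}

\begin{theorem}\label{thm:peel}
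Algorithm~\ref{alg:peel} returns either the core numbers of $G[S]$ or \emph{fail}, and it fails with probability at most $3/n^2$. Moreover:
\begin{itemize}
\item[(a)] it always makes $O((n/D)\log^2n)$ products;
\item[(b)] each vertex always lies in the support of $O(\log^2n)$ of the product vectors;
\item[(c)] it makes $O(nD\log^3n)$ other operations in expectation.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Order $S$ by time of removal. Then $\kappa$ is nondecreasing. A vertex enters $Z$ only with slack at most zero, and its slack never increases afterwards. Thus condition (i) of Lemma~\ref{lem:cert} always holds. Condition (ii) is tested, so a returned $\kappa$ is correct.

Now assume the event of Lemma~\ref{lem:safe}. When the level is raised to a value $i$, the set $Z$ is empty, so every vertex of the nonempty set $U$ has at least $i$ neighbors in $U$. In particular $i<n$. At that moment $U$ consists exactly of the vertices that will receive a value at least $i$. This gives (ii) for all vertices of value $i$, and (ii) is trivial for the value zero. Hence the algorithm does not fail.

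By Lemma~\ref{lem:few}, each vertex enters and leaves each $L_j$ at most once. By Lemma~\ref{lem:reporter} it causes $O(\log^2n)$ changes to counters, including the three changes for $U$ and the final test. Lemma~\ref{lem:counter} now gives (a) and (b).

For (c), there are at most $2n(J+1)$ requests to list a set $N(x)\cap L_j$. When $x=\bot$ we simply read the list of $L_j$. Every listed vertex is then classified, so by Lemma~\ref{lem:few} the expected total length of the lists is $O(n\log^2n)$. By Lemma~\ref{lem:reporter}, listing takes $O(nD\log^3n)$ expected operations. This bound also covers the classifications, the changes, the initialization and the final test.
\end{IEEEproof}

\section{Core Maintenance with Lookahead}\label{sec:maint}
For one graph, Theorem~\ref{thm:peel} saves nothing, since direct evaluation of its products takes quadratic time. The saving appears when many similar graphs are peeled together.

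\smallskip
\textbf{Algorithm.} Let $G$ be a base graph with adjacency matrix $A$. We are given $Q$ \emph{instances} $(F_t,S_t)$, where $F_t$ is a set of at most $R$ vertex pairs and $S_t\subseteq V$. Instance $t$ asks for the core numbers of $(G\oplus F_t)[S_t]$. The adjacency matrix of $G\oplus F_t$ is $A+\Delta_t$, where $\Delta_t$ has at most $2R$ nonzero entries. We store $\Delta_t$ as sorted column lists and never form $A+\Delta_t$.

Algorithm~\ref{alg:joint} runs one copy of LazyPeel for each instance and suspends a copy whenever it requests a product. When all unfinished copies are waiting, their requests are answered together. The copies need not agree on the level or on the order of removal.

\begin{algorithm}[t]
\caption{JointPeel$(A,(F_t,S_t)_{t\le Q},D)$}\label{alg:joint}
start LazyPeel$(A+\Delta_t,S_t,D)$ for $t=1,\dots,Q$\;
\While{some copy is unfinished}{
  run each unfinished copy $t$ until it ends or requests a product with a vector $z_t$\;
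  set $z_t\gets0$ for every finished copy\;
  multiply $A$ by the matrix with columns $z_1,\dots,z_Q$\;
  give $Az_t+\Delta_tz_t$ to each waiting copy $t$\;
}
solve every failed instance by ordinary peeling\;
\end{algorithm}

To maintain core numbers with lookahead $Q$, cut the updates into windows of length $Q$. The base graph of a window is the graph just before it. The $t$-th instance has $S_t=V$, and $F_t$ is the symmetric difference of the first $t$ updates of the window. All these instances are known when the first answer of the window is due.

\smallskip
\textbf{Performance Analysis.} The sparse corrections $\Delta_tz_t$ need care. Scanning all of $\Delta_t$ at every request would cost about $Rn/D$ per instance. Part (b) of Theorem~\ref{thm:peel} removes the factor $n/D$.

\begin{lemma}\label{lem:joint}
Algorithm~\ref{alg:joint} always solves all $Q$ instances correctly. Its expected running time is
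\[
\tO\Big(Q\,(nD+R)+\frac nD\,\MM(n,Q)\Big).
\]
\end{lemma}

\begin{IEEEproof}
Every copy receives exact products, so correctness follows from Theorem~\ref{thm:peel} and the last line of the algorithm.

By part (a) of that theorem, the loop runs $\tO(n/D)$ times. Each pass makes one matrix multiplication and spends $O(nQ)=O(\MM(n,Q))$ time handling vectors. We compute $\Delta_tz_t$ by scanning the columns of $\Delta_t$ in the support of $z_t$. By part (b), each column is scanned $O(\log^2n)$ times, so the scans cost $\tO(n+R)$ per instance. Building the column lists fits in the same bound.

An entry of $A+\Delta_t$ is read in $O(\log n)$ time by binary search. By part (c), the rest of a copy takes $\tO(nD)$ expected time. Finally, a copy fails with probability at most $3/n^2$, and then ordinary peeling costs $O(n^2)$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Fix constants $q>0$, $\beta\ge0$ and $0\le d\le1$. With lookahead $n^q$, a Las Vegas algorithm maintains all core numbers under arbitrary updates of size at most $n^\beta$ in expected amortized time $n^{e+o(1)}$, where
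\[
e=\max\{1+d,\ \ q+\beta,\ \ \omega(q)+1-d-q\}.
\]
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:joint} to each window with $Q=n^q$, $D=n^d$ and $R=Qn^\beta$, padding the last window with empty updates. Each $F_t$ is built from $F_{t-1}$ in $\tO(R)$ time. Preparing the base matrix costs $O(n^2+R)$ per window. Both costs are covered by the bound of the lemma. There are at most $2T/Q$ windows, and division by $T$ gives the three terms.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
The bounds of Table~\ref{tab:results} hold, and those for matchings hold for all updates of size at most $n$. More generally, for all $\alpha>0$ and $0\le\beta<2$ there is a $\delta>0$ such that, with lookahead $n^\alpha$, updates of size at most $n^\beta$ take $O(n^{2-\delta})$ expected amortized time.
\end{corollary}

\begin{IEEEproof}
We use Theorem~\ref{thm:main}, the bounds \eqref{eq:omega} and convexity. The four rows of the table are obtained as follows.
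\begin{enumerate}
\item Take $\beta=1$, $q=\alpha$ and $d=1-\alpha/2$. Then $\omega(q)=2$ and $e=2-\alpha/2$.
\item Take $\beta=1$ and $q=d=0.724$. Then $\omega(q)\le2.171$ and $e=1.724$.
\item Take $\beta=0$, $q=1$ and $d=0.687$. Then $e=1.687$.
\item Take $\beta=0$, $q=1.645$ and $d=0.645$. Then $\omega(q)\le2.929$ and $e=1.645$.
\end{enumerate}
For the last claim take $q=\min\{\alpha,\,0.31,\,(2-\beta)/2\}$ and $d=1-q/2$. Then $q+\beta\le2-q$, so $e=2-q/2$.
\end{IEEEproof}

If $\omega(1)=2$, the choice $q=1$, $d=1/2$ gives $n^{3/2+o(1)}$ for single edges, and $q=d=2/3$ gives $n^{5/3+o(1)}$ for matchings.

\begin{corollary}\label{cor:induced}
Given $G$ and any sets $S_1,\dots,S_n\subseteq V$, the core numbers of all the graphs $G[S_t]$ can be computed in $O(n^{2.69})$ expected time.
\end{corollary}

\begin{IEEEproof}
Use Lemma~\ref{lem:joint} with $Q=n$, $R=0$ and $D=n^{0.687}$.
\end{IEEEproof}

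This covers, for example, the effect of every single vertex failure on the core numbers, and the decomposition of every neighborhood $G[N(v)]$.

\section{Lower Bounds for Short Lookahead}\label{sec:lower}
We now show that the use of lookahead cannot be avoided, under the following assumption.

\begin{definition}[\textbf{OuMv$_r$ Hypothesis} \cite{JX}]
Fix $r\ge2$. An algorithm receives a set $M\subseteq[N]^r$ and then $N$ queries. A query consists of sets $U_1,\dots,U_r\subseteq[N]$ and asks whether $M$ meets $U_1\times\dots\times U_r$. It must be answered before the next query is revealed. The hypothesis states that for every $\varepsilon>0$, no algorithm with error probability at most $1/3$ does this in total time $O(N^{r+1-\varepsilon})$.
\end{definition}

The case $r=2$ follows from the Online Matrix--Vector (OMv) conjecture \cite{HKNS}.

\subsection{Encoding a Tensor Query}
A \emph{rule system} has a set of atoms and a set of rules $B\to a$, where $B$ is a possibly empty set of atoms and $a\notin B$. Some atoms are \emph{switches}. Given a set $P$ of switches, the \emph{derivable} atoms form the least set that contains $P$ and contains $a$ whenever it contains $B$ for some rule $B\to a$.

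\begin{lemma}\label{lem:rules}
Consider a rule system with $\nu$ atoms and rules in total, and an atom $g$. In $O(\nu^2)$ time we can build a graph on $O(\nu)$ vertices, an integer $k$, a vertex $g'$ and a matching with one edge for each switch, with the following property. For every set $P$ of switches, after the edges of $P$ are deleted, $\core(g')<k$ if and only if $g$ is derivable from $P$.
\end{lemma}

\begin{IEEEproof}
We first build a graph $H$ with thresholds $\tau$. An atom $a$ gives two adjacent vertices $a',a''$ of threshold $1$. A rule $B\to a$ gives one vertex of threshold $2|B|$, adjacent to $a'$ and to both $b'$ and $b''$ for every $b\in B$. Note that $\tau(v)\le\deg_H(v)$ for all $v$.

Let $k=|V(H)|+1$ and add a clique $K$ on $k+1$ vertices. Join each $v\in V(H)$ to
\[
k-1+\tau(v)-\deg_H(v)
\]
vertices of $K$. This number lies between $1$ and $k-1$, and $v$ now has degree $k-1+\tau(v)$. So $v$ drops below degree $k$ exactly when it loses at least $\tau(v)$ neighbors. For each switch $a$, designate one edge from $a'$ to $K$. We choose the neighbors in $K$ so that these edges have distinct ends in $K$, and hence form a matching.

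Delete the edges of $P$, and repeatedly remove vertices of degree less than $k$. If $a\in P$, then $a'$ has degree $k-1$, so $a'$ and then $a''$ are removed. If both vertices of every atom in $B$ are removed, then so is the vertex of a rule $B\to a$, followed by $a'$ and $a''$. By induction, the vertices of all derivable atoms lie outside the $k$-core.

Conversely, let $W$ consist of $K$, both vertices of each nonderivable atom, and the vertices of the rules $B\to a$ for which $B$ contains a nonderivable atom. Each vertex of $K$ has $k$ neighbors in $K$. Let $a$ be nonderivable. Then $a\notin P$, and every rule that mentions $a$, on either side, has its vertex in $W$. So $a'$ and $a''$ have all their $k$ neighbors in $W$. A rule vertex in $W$ has at most $2(|B|-1)+1<2|B|$ neighbors outside $W$, and hence at least $k$ inside. Therefore $W$ is contained in the $k$-core.
\end{IEEEproof}

\begin{lemma}\label{lem:tensor}
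Fix $h\ge1$ and let $M\subseteq[s]^{2h}$. In $O(s^{2h})$ time we can build a graph on $n=\Theta(s^h)$ vertices, with a distinguished vertex and a matching of $2hs$ switch edges. Any query $U_1,\dots,U_{2h}$ on $M$ can be answered by toggling some switch edges, found in $O(s)$ time, and reading the core number of that vertex.
\end{lemma}

\begin{IEEEproof}
View $M$ as a set of pairs $(i,j)$ with $i,j\in[s]^h$. Take a switch $x_{\ell,u}$ for each $\ell\in[2h]$ and $u\in[s]$, atoms $a_i$ and $c_j$ for $i,j\in[s]^h$, and an atom $g$. For all $i,j\in[s]^h$ and $\ell\in[h]$, the rules are
\[
\{x_{\ell,i_\ell}\}\to a_i,\qquad \{x_{h+\ell,j_\ell}\}\to c_j,
\]
\[
\{a_{i'}:(i',j)\in M\}\to c_j,\qquad \{c_{j'}:j'\in[s]^h\}\to g.
\]
There are $\Theta(s^h)$ atoms and rules. For a query let $P=\{x_{\ell,u}:u\notin U_\ell\}$. Call $i$ \emph{selected} if $i\in U_1\times\dots\times U_h$, and call $j$ selected if $j\in U_{h+1}\times\dots\times U_{2h}$.

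The atom $a_i$ is nonderivable exactly when $i$ is selected. Hence $c_j$ is nonderivable exactly when $j$ is selected and $(i,j)\in M$ for some selected $i$. So $g$ is nonderivable exactly when the answer to the query is yes. Now apply Lemma~\ref{lem:rules}.
\end{IEEEproof}

The graph stores $\Theta(n^2)$ bits of $M$, while a query toggles only $O(n^{1/h})$ edges.

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
Fix constants $\alpha\ge0$, $\varepsilon>0$ and $c\ge2$ with $\alpha+\varepsilon\le2$. Suppose that an algorithm with lookahead $n^\alpha$ reports the core number of one fixed vertex after each update. Suppose that on every fixed sequence of $T$ updates it takes expected time
\[
O(n^c+T\,n^{2-\alpha-\varepsilon}),
\]
and that each answer is correct with probability at least $2/3$.
\begin{itemize}
\item[(a)] If it supports the insertion and the deletion of matchings, then the OMv conjecture is false.
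\item[(b)] If it supports the insertion and the deletion of single edges, then the OuMv$_r$ hypothesis is false for $r=2\lceil2/\varepsilon\rceil$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $h=1$ in case (a) and $h=\lceil2/\varepsilon\rceil$ in case (b). We solve OuMv$_{2h}$ on a set $M\subseteq[N]^{2h}$, cutting it into boxes as in \cite{HKNS,JX}. Put $s=\lceil N^{1/(hc)}\rceil$ and cover $[N]^{2h}$ by $O((N/s)^{2h})$ disjoint boxes of side $s$. For each box, build the graph of Lemma~\ref{lem:tensor}, add two isolated vertices, and start the assumed algorithm. Each graph has $n=\Theta(s^h)$ vertices, so $n^c=O(N)$.

When a query arrives, restrict it to each box and toggle the required switch edges. This takes at most two matching updates in case (a), and $O(n^{1/h})=O(n^{\varepsilon/2})$ single-edge updates in case (b). Then make $\lceil n^\alpha\rceil$ dummy updates, each toggling the edge between the two added vertices. The algorithm must now report its answer for the first dummy update, which is the answer for this box. The query has answer yes exactly when some box does. No later query has been used.

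Each query causes $O(n^{\alpha+\varepsilon/2})$ updates in each box. The expected time for one box is therefore
\[
O(n^c+N\,n^{2-\varepsilon/2})=O(N\,s^{2h-h\varepsilon/2}).
\]
Summing over the boxes gives
\[
O(N^{2h+1}s^{-h\varepsilon/2})=O(N^{2h+1-\varepsilon/(2c)}).
\]
The update sequences depend only on $M$ and the queries. Taking the majority over $O(\log N)$ independent copies for each box makes all answers correct with probability at least $9/10$. Stopping at ten times the bound on the expected time adds at most $1/10$ to the error. This refutes the OuMv$_{2h}$ hypothesis, and for $h=1$ the OMv conjecture.
\end{IEEEproof}

Since $\alpha$ can be arbitrarily small, the respective assumptions rule out truly subquadratic amortized time with lookahead $n^{o(1)}$, even after polynomial preprocessing. By Corollary~\ref{cor:main}, every polynomial lookahead allows it.

\smallskip
\textbf{Discussion.} The reduction also explains the use of fast matrix multiplication in Section~\ref{sec:maint}. Given a graph on $N$ vertices, let $M$ be its set of ordered $2h$-cliques. For each vertex make one query, with every $U_\ell$ equal to its neighborhood. These queries detect a $(2h+1)$-clique. They are all known in advance, so no dummy updates are needed. Hence any algorithm with time $O(n^c+Tn^{2-\varepsilon})$, even with unlimited lookahead, detects $(2h+1)$-cliques polynomially faster than exhaustive search. For matching updates it detects triangles in truly subcubic time. All known algorithms that achieve this use fast matrix multiplication.

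Finally, any proof of an online quadratic lower bound has to show that online matrix--vector multiplication is hard, at least over the integers.

\begin{theorem}\label{thm:converse}
Let $0<\varepsilon\le1$. Suppose that a Las Vegas algorithm multiplies a given $n\times n$ zero-one matrix by $n$ zero-one vectors, online and over the integers, in total expected time $O(n^{3-\varepsilon})$. Then core numbers can be maintained online under $T\ge n$ matching updates in expected amortized time $\tO(n^{2-\varepsilon/2})$.
\end{theorem}

\begin{IEEEproof}
Use windows as in Section~\ref{sec:maint}, with $Q=D=n^{1-\varepsilon/2}$ and $R=Qn$, but run each copy of LazyPeel to completion as soon as its update arrives. A window requests $\tO(Qn/D)=\tO(n)$ products with its base matrix. Split each vector into its positive and negative parts and use the assumed algorithm, restarting it after every $n$ vectors. Its answers are exact, so the vectors do not depend on its coins. The products thus take $\tO(n^{3-\varepsilon})$ expected time per window. As in Lemma~\ref{lem:joint}, the other work is $\tO(Q(nD+R))=\tO(n^{3-\varepsilon})$. Division by $Q$ gives the claim.
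\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have shown that knowing a group of updates in advance provably speeds up exact core maintenance. Polynomial lookahead suffices for truly subquadratic amortized time under arbitrary insertions and deletions. It is also necessary, for matchings under the OMv conjecture and for single edges under the tensor OuMv hypotheses. The improvement is asymptotic: it applies to dense graphs, relies on fast matrix multiplication, and has not been tested experimentally. For lookahead $n^\alpha$ with $\alpha\le0.31$, our upper bound has exponent $2-\alpha/2$ and our conditional lower bound has exponent $2-\alpha$. Closing this gap remains open.

\end{document}
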